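# The Computational Price of Misspecified $L_1$ Regression: Variance Adaptivity and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-betting regression estimates a conditional mean in $L_1$ with error $3\epsilon_{1,*}$ plus a variance-adaptive term, where $\epsilon_{1,*}$ is the best error in the model class. It requires a nonconvex min–max optimization. Least squares is tractable, but it has approximation term $\sqrt{\epsilon_{1,*}}$ and does not adapt to the variance. We determine which of these two improvements survive computational constraints.

For $d$-dimensional linear classes, one weighted least-squares fit is variance-adaptive under every covariate distribution. In contrast, no polynomial-time learner has a constant approximation factor unless noisy XOR is easy. Under the planted constraint satisfaction conjecture, $\sqrt{\epsilon_{1,*}}$ is optimal at every subquadratic sample size.

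For general classes accessed through empirical risk minimization, the answer is unconditional. Polynomially many calls with arbitrary, adaptively chosen convex losses cannot improve on $\sqrt{\epsilon_{1,*}}$. With nonconvex losses, $O(\gamma^{-2}\log^2 n)$ calls give a proper, variance-adaptive learner with factor $3+\gamma$.

## 1 Introduction

A regression estimate is often passed to a decision rule whose loss is controlled by the $L_1$ error of the estimate. For a response $Y\in[0,1]$ with conditional mean $\eta(x)=\mathbb E[Y\mid X=x]$, this error is $\epsilon_1(f)=\mathbb E|f(X)-\eta(X)|$. For a class $\mathcal F$, write $\epsilon_{1,*}=\inf_{f\in\mathcal F}\epsilon_1(f)$.

**Regression under misspecification.** Li, Han and Jun (2026) analyzed the min–max estimator of Baraud and Maillard (2025) under the name *sign-betting regression* (SBR). They proved that
$$
\epsilon_1(\hat f)\le 3\epsilon_{1,*}+r_n, \tag{1}
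$$
where $r_n$ shrinks with the noise variance, and that no proper learner improves on the factor 3. They contrasted this with two defects of least squares. Its approximation term is of order $\sqrt{\epsilon_{1,*}}$, and its estimation term does not benefit from small variance.

**Why the statistical theory does not settle the problem.** SBR compares all pairs of predictors. For a linear class, even evaluating its objective is an optimization over halfspaces. The earlier betting loss of Li and Jun (2025) is also a min–max objective, and those authors name practical algorithms and surrogates as an open direction. This leaves the following question.

> *Which of the two defects of least squares can an efficient algorithm repair, and what kind of optimization does the repair need?*

**Our results.** Write $\bar\sigma^2=\mathbb E\,\mathrm{Var}(Y\mid X)$.

1. *Convex losses cannot remove the square root* (Theorem 1). This holds even if the learner calls a risk minimizer many times, chooses each loss after seeing the labels and the earlier answers, and combines the answers arbitrarily.
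2. *For linear classes, variance adaptivity is efficient* (Theorem 3). One weighted least-squares fit has error
$$
O\Big(\min\{\sqrt{\epsilon_{1,*}},\sqrt d\,\epsilon_{1,*}\}+\sqrt{\bar\sigma^2d/n}+d\log(n)/n\Big).
$$
3. *For linear classes, a constant factor is intractable* (Theorems 4 and 5). Under standard average-case assumptions, no polynomial-time learner has a constant factor, and $\sqrt{\epsilon_{1,*}}$ is optimal with $d^{2-c}$ samples. A low-degree lower bound further indicates that a root-$n$ rate forces a factor $d^{1/4-o(1)}$.
4. *A few nonconvex minimizations replace the min–max problem* (Theorem 7). For every class of finite pseudo-dimension, $O(\gamma^{-2}\log^2n)$ calls give a proper, variance-adaptive learner with factor $3+\gamma$.

Results 1, 2 and 4 are unconditional. Result 3 is conditional, and it leaves the best polynomial-time factor at a root-$n$ rate between $d^{1/4}$ and $d^{1/2}$.

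**Paper organization.** Section 2 defines the models of computation. Section 3 treats convex objectives. Sections 4 and 5 give the upper and lower bounds for linear classes, and Section 6 gives the algorithm for general classes. Appendix A discusses related work. The other appendices contain the deferred proofs.

## 2 Problem setting and learning objective

**Setting and notation.** The learner observes $n\ge2$ independent copies of $(X,Y)\sim P$ on $\mathcal X\times[0,1]$. All members of $\mathcal F$ take values in $[0,1]$, and $\eta$ need not belong to $\mathcal F$. A learner is *proper* if its output lies in $\mathcal F$. All our lower bounds allow improper learners.

We write $\|g\|_1=\mathbb E|g(X)|$, $P_n$ for the empirical average, and $\mathrm{clip}$ for projection onto $[0,1]$. We set $\mathrm{sign}(0)=0$. The letters $c,C$ denote positive constants that may change between occurrences, and $c_k,C_k$ depend only on $k$. We suppress measurability issues.

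**Oracle access.** An *oracle query* is a finite list of points $x_i\in\mathcal X$ and losses $\ell_i:[0,1]\to\mathbb R$. The oracle returns some minimizer of $\sum_i\ell_i(f(x_i))$ over $\mathcal F$, which the learner may then evaluate anywhere. We assume minimizers exist.

A query is *convex* if every $\ell_i$ is convex. Weighted squared, log, absolute, Huber and quantile losses all give convex queries. An *oracle learner* knows $\mathcal X$ and accesses $\mathcal F$ only through queries.

**Polynomial time.** For linear classes on $\mathbb R^d$, a learner runs in *polynomial time* if both training and evaluating its output take time polynomial in $n$, $d$ and the input length.

## 3 Limitations of convex objectives

Li, Han and Jun (2026) rule out a constant factor for several specific losses, each minimized once. The obstruction is much more general.

**Theorem 1 (Square-root barrier for convex queries).** *For every $\varepsilon\in(0,1/2]$ and all integers $n,q\ge2$, there is a finite set $\mathcal X$ with the following property. For every randomized oracle learner using $n$ samples and at most $q$ convex queries, there are a class $\mathcal F$, an oracle for it, and a distribution $P$ such that*
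$$
\epsilon_{1,*}\le\varepsilon,\qquad \log|\mathcal F|\le \frac{C\log q}{\sqrt\varepsilon}\,\log\frac{n\log q}{\varepsilon},\qquad \mathbb P\Big(\epsilon_1(\hat f)\ge\frac{\sqrt\varepsilon}{40}\Big)\ge\frac12 .
$$

Fix $\varepsilon$, let $q$ be polynomial in $n$, and let $n\to\infty$. Then $\log|\mathcal F|/n\to0$, so SBR has error at most $3\varepsilon+o(1)$. One squared-loss query has error at most $\sqrt\varepsilon+o(1)$. Theorem 1 says that further convex queries improve on this by at most a constant factor.

In the hard instance, the best predictor equals $\eta=\frac12\pm s$ on most inputs. On a fraction of order $s^2$, it makes large errors that cancel its correlation with the label. Given the sample, it therefore looks like mean-zero noise, which a convex loss does not reward. The proof is in Appendix B.

## 4 Weighted least squares and variance-adaptive bounds

Let $\mathcal X\subseteq\mathbb R^d$ and $f_\theta(x)=\frac12+\langle\theta,x\rangle$. Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ be $[0,1]$-valued on $\mathcal X$. We make no assumption on the law of $X$.

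### 4.1 Choosing the weights

Least squares loses variance adaptivity when the noisy points have high leverage. The weights below cap the influence of every point and do not use the labels. They are a version of the $\ell_1$ weights of Lewis (1978), with a lower bound imposed.

For $\nu\in[1,\infty)^n$, define
$$
A=\sum_j \frac{X_jX_j^\top}{\nu_j},\qquad \lambda_i=\frac{X_i^\top A^+X_i}{\nu_i^2}.
$$
Start from $\nu=(1,\dots,1)$. While some $i$ has $\lambda_i>d/n$, double $\nu_i$.

**Lemma 2 (Balanced weights).** *The procedure stops after at most $4n$ doublings, with $\sum_i\nu_i\le5n$ and $\lambda_i\le d/n$ for all $i$.*

*Proof.* A doubling decreases $A$ in the semidefinite order and preserves its range. It therefore does not decrease any $X_j^\top A^+X_j$. Hence every index that has been doubled satisfies $\lambda_i>d/(4n)$ from then on.

At all times $\sum_i\nu_i\lambda_i=\mathrm{rank}(A)\le d$. So the doubled indices have total weight at most $4n$, and $\sum_i\nu_i\le5n$. Each doubling raises this sum by at least one. ∎

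### 4.2 Main variance-adaptive guarantee

Let $\Theta'$ be $\mathbb R^d$ or a polytope containing $\Theta$. Define
$$
\hat\theta\in\arg\min_{\theta\in\Theta'}\sum_{i=1}^n\frac{(Y_i-f_\theta(X_i))^2}{\nu_i},\qquad \hat f=\mathrm{clip}(f_{\hat\theta}).
$$
This takes polynomial time, and it is proper when $\Theta'=\Theta$.

**Theorem 3 (Efficient variance adaptivity).** *Let $L=\log(8/\delta)$. With probability at least $1-\delta$,*
$$
\epsilon_1(\hat f)\le C\left(\min\{\sqrt{\epsilon_{1,*}},\ \sqrt d\,\epsilon_{1,*}\}+\sqrt{\frac{\bar\sigma^2dL}{n}}+\frac{d\log(en)+\sqrt d\,L}{n}\right).
$$

The proof is in Appendix C. Under realizability and at constant confidence, this recovers the rate of SBR for linear classes, with no $\log n$ in the leading term.

## 5 Optimality of the square-root approximation term

We now take $\mathcal X$ to be the unit $\ell_1$ ball of $\mathbb R^d$ and $\Theta=[-\frac12,\frac12]^d$. Consider learners that, for all $n$, $d$ and $P$, satisfy with probability at least $2/3$
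$$
\epsilon_1(\hat f)\le\Psi_d(\epsilon_{1,*})+C\,(d^\beta/n)^\alpha. \tag{2}
$$
Here $\Psi_d$ is nondecreasing, and $\beta\ge1$ and $\alpha\in(0,1/2]$ are constants. Every polynomial sample complexity fits this form for some $\alpha$ and $\beta$.

Theorem 3 gives (2) with $\Psi_d(\varepsilon)=C\min\{\sqrt\varepsilon,\sqrt d\,\varepsilon\}$, $\alpha=1/2$ and any $\beta>1$. Ignoring computation, SBR gives $\Psi_d(\varepsilon)=3\varepsilon$ with any $\alpha<1/2$ and $\beta>1$.

### 5.1 Hardness assumptions

Let $Q$ be a distribution of $(z,y)\in\{\pm1\}^m\times\{\pm1\}$. With $\chi_S(z)=\prod_{l\in S}z_l$, write its density relative to the uniform distribution as
$$
1+\sum_{S\subseteq[m]}(A_S+B_Sy)\chi_S(z),\qquad A_\emptyset=0. \tag{3}
$$
We say that $Q$ has *complexity at least $r$* if $A_S=B_S=0$ whenever $|S|<r$. It is *noisy* if the density is at least $1/4$.

In the *planted model*, a secret $u\in\{\pm1\}^d$ is drawn uniformly. Each observation draws independent uniform indices $j_1,\dots,j_m\in[d]$ and an independent pair $(z,y)\sim Q$. It reveals the indices, the signs $b_l=z_lu_{j_l}$, and $y$. In the *null model*, $Q$ is replaced by the uniform distribution. A test *solves* the problem if both of its error probabilities tend to zero as $d\to\infty$.

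**Assumption A (Planted constraint satisfaction).** For every fixed noisy $Q$ of complexity at least $r$ and every $c>0$, no polynomial-time test solves the problem from $d^{r/2-c}$ observations.

**Assumption B (Noisy XOR).** For every $C$ there is an $r\ge3$ such that, for the density $1+\frac12y\chi_{[r]}(z)$ with $m=r$, no polynomial-time test solves the problem from $d^C$ observations.

Assumption A is a labelled form of the usual hardness conjecture for the model of Feldman, Perkins and Vempala (2018). It implies Assumption B, which is of the type used by Feige (2002), Alekhnovich (2003) and Daniely (2016).

### 5.2 Main lower bounds

**Theorem 4 (Hardness for linear classes).** *Suppose a polynomial-time learner satisfies (2) with $\Psi_d=\Psi$ independent of $d$.*

*(a) Under Assumption A, if $k\ge1$ is an integer and $\beta<k+1$, then $\Psi(\varepsilon)\ge c_k\,\varepsilon^{1-1/(2k)}$ for all small $\varepsilon$. In particular, $\beta<2$ forces $\Psi(\varepsilon)\ge c\sqrt\varepsilon$.*

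*(b) Under Assumption B, there is no constant $K$ with $\Psi(\varepsilon)\le K\varepsilon$ for all $\varepsilon$, whatever the values of $\alpha$ and $\beta$.*

Part (a) matches Theorem 3 when $1<\beta<2$. Part (b) rules out any polynomial-time version of (1).

To quantify the dependence on $d$, we let $m$ grow with $d$. For $N$ observations, define the *degree-$D$ advantage*
$$
\mathrm{Adv}_D=\sup_F\frac{\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F}{\sqrt{\mathrm{Var}_{\rm null}F}}.
$$
The supremum is over nonconstant sums of functions that each depend on at most $D$ observations. These include all polynomials of degree $D$. Vanishing advantage at degree $d^{\Omega(1)}$ is standard evidence of hardness, though it is not a proof (Kunisky, Wein and Bandeira, 2019).

**Theorem 5 (Polynomial approximation factors).** *Suppose a polynomial-time learner satisfies (2), and one of the following holds for all large $d$.*

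*(a) $\Psi_d(\varepsilon)\le d^\kappa\varepsilon$ for all $\varepsilon$, where $0\le\kappa<\alpha/2$.*

*(b) $\alpha=1/2$ and $\Psi_d(d^{-\mu})\le c\,d^{-\mu/2}$, where $0<\mu<(2-\beta)/3$ and $c$ is a small universal constant.*

*Then a polynomial-time test solves a sequence of noisy planted problems, with polynomially many observations, for which $\mathrm{Adv}_{d^\gamma}\to0$ for some $\gamma>0$.*

So the evidence is that every polynomial-time learner has a polynomial approximation factor. At the rate of Theorem 3, it also indicates that the square root is optimal down to $\epsilon_{1,*}=d^{-1/3+o(1)}$.

Both theorems rest on one construction. Turn an observation into a regression sample by setting
$$
X=\frac1m\sum_{l=1}^mb_le_{j_l},\qquad Y=\frac{1+y}2 .
$$
Call its law $P_u$. Then $X\in\mathcal X$ and $\langle u,X\rangle=\bar z$, where $\bar z=\frac1m\sum_lz_l$.

**Proposition 6 (Hard instances).** *For every $k\ge1$ there are $m_k,c_k,C_k>0$ such that the following holds. For all $m\ge m_k$ and $0<p\le c_km^{-k}$, there is a noisy $Q$ of complexity at least $2k+2$ such that every $P_u$ satisfies*
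$$
\epsilon_{1,*}\le p,\qquad \|\eta-\tfrac12\|_1\ge\Delta:=c_k\,p\sqrt m . \tag{4}
$$
*Moreover, for $\rho\in[0,1]$,*
$$
\sum_S(A_S^2+B_S^2)\rho^{|S|}\le C_k\,p^2(m\rho)^{2k+2}e^{m\rho}. \tag{5}
$$

Thus a misspecification of size $p$ can hide a linear signal of order $p\sqrt m$. The proofs are in Appendix D.

## 6 Beyond linear classes

By Theorem 1, a general reduction to risk minimization must use nonconvex losses. We show that very few such queries are needed. The algorithm asks for a challenger to the current predictor and runs a separate coin-betting strategy at each input $x$.

Fix $\gamma\in(0,1]$ and set
$$
a=\gamma/41,\qquad T=\lceil a^{-2}\log(2n)\rceil,\qquad q=T\lceil\log_2n\rceil+1.
$$
Split the sample into $q$ blocks of size $\lfloor n/q\rfloor$, and start from $g\equiv\frac12$. Repeat the following *epoch* $\lceil\log_2n\rceil$ times.

1. For $t=1,\dots,T$, define the functions
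$$
w_t=\frac{aT}{2n}\Big[\prod_{i<t}(1+as_i)-\prod_{i<t}(1-as_i)\Big],\qquad g_t=\mathrm{clip}(g+w_t).
$$
On a fresh block, query for $h_t\in\mathcal F$ maximizing
$$
\sum_i(Y_i-g_t(X_i))\,\mathrm{sign}(h(X_i)-g_t(X_i)),
$$
and set $s_t=\mathrm{sign}(h_t-g_t)$.
2. Replace $g$ by $\frac1T\sum_tg_t$.

Finally, return a minimizer $\hat f\in\mathcal F$ of $\sum_i|f(X_i)-g(X_i)|$ on the last block. If $q>n$, return any member of $\mathcal F$.

**Theorem 7 (Oracle-efficient sign betting).** *Let $d=1+\mathrm{Pdim}(\mathcal F)<\infty$ and $\alpha_\delta=(d\log(en)+\log(1/\delta))/n$. The algorithm is proper and makes $O(\gamma^{-2}\log^2n)$ queries. With probability at least $1-\delta$,*
$$
\epsilon_1(\hat f)\le(3+\gamma)\,\epsilon_{1,*}+C\,\frac{\log n}{\gamma}\sqrt{\bar\sigma^2\alpha_\delta}+C\,\frac{\log^2n}{\gamma^3}\,\alpha_\delta .
$$

The algorithm needs neither $\epsilon_{1,*}$ nor $\bar\sigma^2$. It also needs no bound on the VC dimension of the comparison sets $\{h>f\}$, which the infinite-class guarantee for SBR assumes. For a finite class, $d\le1+\log_2|\mathcal F|$, so the theorem applies to the instances of Theorem 1. The proof is in Appendix E.

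## 7 Conclusion

The two advantages of sign betting over least squares have different computational costs. For linear classes, variance adaptivity needs only a reweighting, while a constant approximation factor is intractable under standard assumptions. For general classes, convex queries stop at $\sqrt{\epsilon_{1,*}}$, while polylogarithmically many nonconvex queries nearly reach the optimal proper factor.

Two questions remain open for linear classes with arbitrary covariates. One is the exact exponent of $d$ in the best polynomial-time factor. The other is whether a larger polynomial sample size allows any power of $\epsilon_{1,*}$ above $1/2$.

## Appendix A. Related work

**Closest prior work: sign-based and betting estimators.** Baraud and Maillard (2025), Li and Jun (2025), and Li, Han and Jun (2026) give statistical guarantees for min–max estimators. The query in Section 6 is the inner maximization of SBR. The use of a small flat error against a rare large one already appears in the two-function examples of Li, Han and Jun. Long and Servedio (2010) prove a related limitation of convex potentials in classification.

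**Hypothesis selection.** Bousquet, Kane and Moran (2019) determined the optimal proper and improper factors for densities. Recent algorithms for that problem aim at running time nearly linear in the number of hypotheses (Kale, Shaeiri and Talwar, 2026; Aamand et al., 2026). Our results concern classes too large to enumerate.

**Hardness by moment matching.** Hiding a direction by matching moments is the method of Diakonikolas, Kane and Stewart (2017). The closest lower bound is that of Diakonikolas, Kong and Stewart (2019). They show a $\sqrt\varepsilon$ barrier for statistical query algorithms, at subquadratic sample size, in Gaussian regression with unknown covariance and an $\varepsilon$ fraction of corrupted pairs.

The case $k=1$ of Proposition 6 is a bounded, discrete analogue of their construction and shares its mechanism. We add a fixed $[0,1]$-valued class, the range of all polynomial sample sizes, the reduction from noisy XOR, and the polynomial factors of Theorem 5. Diakonikolas et al. (2026) study computational barriers under a different model of response contamination.

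**Reweighting and boosting.** Downweighting high-leverage points is classical (Krasker and Welsch, 1982), and Cohen and Peng (2015) developed the algorithmic theory of Lewis weights. Maran and Szepesvári (2026) use weights to control misspecification in the uniform norm. Our algorithm for general classes builds on three ideas: multiaccuracy boosting (Kim, Ghorbani and Zou, 2019), boosting through online learning (Brukhim et al., 2020), and coin betting (Orabona and Pál, 2016).

## Appendix B. Proof of Theorem 1

Set $s=\sqrt{\varepsilon/40}\le1/8$ and $L=\log(30q)$. Let $M=\lceil C_2L/s\rceil$ for a large constant $C_2$, and let $N=\max\{5n^2,M\}$. Take $X$ uniform on $\mathcal X=[N]$.

**Step 1: a hidden predictor.** Let $p=4s^2/(1+4s^2)$. Draw $Z_x$, $x\in[N]$, independently. Each equals $\pm s$ with probability $(1-p)/2$ per sign, and $\pm\frac12$ with probability $p/2$ per sign. Put $f_\star=\frac12+Z$. Let $Y\mid X=x$ be Bernoulli with mean
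$$
\eta(x)=\begin{cases}\frac12+Z_x,&|Z_x|=s,\\ \frac12-Z_x,&|Z_x|=\frac12.\end{cases}
$$
Then $\mathbb E\,\epsilon_1(f_\star)=p$. By Markov's inequality, $\epsilon_1(f_\star)\le10p\le\varepsilon$ with probability at least $0.9$.

For one label $Y$ observed at $x$, the choice of $p$ gives
$$
\mathbb E[Z_x(2Y-1)]=2\big((1-p)s^2-p/4\big)=0.
$$
Since also $\mathbb EZ_x=0$, we get $\mathbb E[Z_x\mid Y]=0$.

The sampled inputs are distinct with probability at least $0.9$. Conditionally on such a sample, the $Z_x$ are independent and satisfy
$$
\mathbb EZ_x=0,\qquad\mathbb EZ_x^2\le2s^2,\qquad\min_{\pm}\mathbb P(Z_x=\pm s)\ge(1-p)(\tfrac12-s)\ge\tfrac13. \tag{6}
$$

**Step 2: decoy predictors.** We claim there is $U\subseteq\{\pm1\}^N$ with $\log|U|\le C(L+\log N)$ such that
$$
\max_{u\in U}\langle v,u\rangle\ge16\sqrt L\,\|v\|_2-C_1L\|v\|_\infty\qquad\text{for all }v\in\mathbb R^N. \tag{7}
$$
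Let $J=\lceil2048L\rceil$, fix $v$, and draw $u$ uniformly.

If $\|v\|_2^2\le2J\|v\|_\infty^2$, the right side of (7) is nonpositive for a suitable $C_1$. Then $u$ meets the bound with probability at least $1/2$.

Otherwise, split the coordinates greedily into $J$ groups, each of squared norm at least $\|v\|_2^2/(2J)$. By the Paley–Zygmund inequality and symmetry, each group's signed sum is at least half its norm with probability at least $3/32$. So with probability at least $(3/32)^J$,
$$
\langle v,u\rangle\ge\sqrt{J/8}\,\|v\|_2\ge16\sqrt L\,\|v\|_2 .
$$

Halfspaces in $\mathbb R^N$ have VC dimension $N+1$. By the net theorem of Haussler and Welzl (1987), some set of $O(N\tau^{-1}\log(1/\tau))$ sign vectors meets every halfspace of probability at least $\tau$. Taking $\tau=(3/32)^J$ proves the claim.

Let $V=\{0,\pm s,\pm\frac12\}$. A *decoy* is a function $\frac12+w$, where $w$ takes arbitrary values from $V$ on some set of $M$ points and equals $(s/8)u$ elsewhere, for some $u\in U$. Let $\mathcal D$ be the set of decoys, which does not depend on $Z$.

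Set $\mathcal F=\mathcal D\cup\{f_\star\}$. Then $\log|\mathcal F|\le CM\log N$, as required. The oracle breaks ties by a fixed order on $\mathcal D$, with $f_\star$ last.

**Step 3: a fixed convex query rarely returns $f_\star$.** Condition on a sample with distinct inputs. Write the objective at $\frac12+w$ as $\sum_x\ell_x(w_x)$, where each $\ell_x$ is convex and, after subtracting a constant, $\ell_x(0)=0$. Let $-v_x$ be a subgradient at $0$, and define
$$
\phi_x(t)=\ell_x(t)+v_xt\ge0,\qquad \bar\phi_x=\max_\pm\phi_x(\pm s),\qquad h_x=\max_\pm\ell_x(\pm s).
$$
Then $s|v_x|\le h_x$ and $\bar\phi_x\le\ell_x(s)+\ell_x(-s)\le2h_x$.

Let $H$ consist of the $M$ points with the largest $h_x$. Put
$$
h=\min_{x\in H}h_x,\qquad R^2=\sum_{x\notin H}v_x^2,\qquad\Phi=\sum_{x\notin H}\bar\phi_x,\qquad B=\sum_{x\in H}\min_{t\in V}\ell_x(t).
$$
By (6), each of the following fails with probability at most $e^{-L}$.

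- At least $M/6$ points of $H$ have $\ell_x(Z_x)=h_x$, by Chernoff's bound. Hence $\sum_{x\in H}\ell_x(Z_x)\ge B+Mh/6$.
- $\sum_{x\notin H}v_xZ_x\le2sR\sqrt L+Lh/s$, by Bernstein's inequality.
- $\sum_{x\notin H}\phi_x(Z_x)\ge\Phi/6-2Lh$. This is the lower Chernoff bound for the variables $\min\{\phi_x(Z_x),\bar\phi_x\}\in[0,2h]$, whose means sum to at least $\Phi/3$.

On these events, the objective at $f_\star$ is at least
$$
B+Mh/6+\Phi/6-2sR\sqrt L-3Lh/s.
$$

Now take the decoy that is optimal on $H$ and uses the vector $u$ given by (7) for $(v_x\mathbf 1\{x\notin H\})_x$. Convexity gives $\phi_x(\pm s/8)\le\bar\phi_x/8$. The objective at this decoy is therefore at most
$$
B-2sR\sqrt L+C_1Lh/8+\Phi/8.
$$
For large $C_2$, this does not exceed the objective at $f_\star$. So, except with probability $3e^{-L}$, the oracle answers as it would for the class $\mathcal D$.

**Step 4: adaptive queries.** Run the learner with the oracle for $\mathcal D$. Its queries and output are then determined by the sample and its random seed. By Step 3 and a union bound, this run differs from the real one with conditional probability at most $3qe^{-L}=0.1$.

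In this run, (6) shows that the events $|\hat f(x)-\eta(x)|\ge s$ are conditionally independent, and each has probability at least $1/3$. Thus $\epsilon_1(\hat f)\ge s/6\ge\sqrt\varepsilon/40$, except with probability $e^{-N/24}\le0.1$.

The four failure probabilities sum to at most $0.4$. Averaging over $Z$ gives a fixed instance with the stated properties. ∎

## Appendix C. Proof of Theorem 3

We use two known inequalities.

**Fact 8 (Uniform Bernstein inequality; Li, Han and Jun, 2026, appendix).** Let $\mathcal G$ be a class of $[-1,1]$-valued functions. Suppose its $L_2$ covering numbers at scale $t\in(0,1]$ are at most $(A/t)^{v}$ under every probability measure, where $A\ge e$ and $v\ge1$. Put $b=(v\log(An)+\log(2/\delta))/n$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$
|(P_n-P)g|\le33\big(\sqrt{b\,Pg^2}+b\big).
$$

Bounded classes of pseudo-dimension $O(d)$ satisfy the covering condition with $v=O(d)$ and a universal $A$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

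**Fact 9 (Pinelis, 1994).** Let $W_i$ be independent centered Euclidean vectors with $\|W_i\|_2\le B$ and $\sum_i\mathbb E\|W_i\|_2^2\le V$. With probability at least $1-\delta$,
$$
\Big\|\sum_iW_i\Big\|_2\le C\big(\sqrt{V\log(2/\delta)}+B\log(2/\delta)\big).
$$

**Step 1: the error on the sample.** Fix $f_0=f_{\theta_0}\in\mathcal F$ with $\epsilon_1(f_0)\le\epsilon_{1,*}+1/n$. Let $\Pi$ be the orthogonal projector in $\mathbb R^n$ onto the vectors $(\langle\theta,X_i\rangle/\sqrt{\nu_i})_i$, $\theta\in\mathbb R^d$. Let $b_i$ be the $i$th column of $\Pi$ divided by $\sqrt{\nu_i}$. By Lemma 2, $\|b_i\|_2^2=\lambda_i\le d/n$.

Put $D_i=\langle\hat\theta-\theta_0,X_i\rangle$. The rescaled fit is a Euclidean projection onto a closed convex subset of the range of $\Pi$, and such projections are nonexpansive. With Cauchy–Schwarz and $\sum_i\nu_i\le5n$, this gives
$$
\frac1n\sum_i|D_i|\le\sqrt{\frac5n}\Big(\sum_i\frac{D_i^2}{\nu_i}\Big)^{1/2}\le\sqrt{\frac5n}\,\Big\|\sum_i(Y_i-f_0(X_i))b_i\Big\|_2. \tag{8}
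$$
Split $Y_i-f_0(X_i)=r_i+\xi_i$, where $r_i=\eta(X_i)-f_0(X_i)$.

**Step 2: misspecification.** The triangle inequality gives
$$
\Big\|\sum_ir_ib_i\Big\|_2\le\sqrt{d/n}\,\sum_i|r_i|.
$$
Since $\Pi$ is a contraction, $\nu_i\ge1$ and $|r_i|\le1$, the same norm is also at most $(\sum_i|r_i|)^{1/2}$.

Let $\psi(t)=\min\{\sqrt t,\sqrt d\,t\}$. The contribution to (8) is at most $\sqrt5\,\psi(P_n|\eta-f_0|)$. With probability $1-\delta/4$, Bernstein's inequality gives $P_n|\eta-f_0|\le2\epsilon_{1,*}+CL/n$. Since $\psi$ is subadditive, the contribution is at most $C\psi(\epsilon_{1,*})+C\sqrt d\,L/n$.

**Step 3: noise.** The vectors $b_i$ depend only on the covariates. Conditionally on them, apply Fact 9 at level $\delta/4$ with $B=\sqrt{d/n}$ and $V=d\,P_n\mathrm{Var}(Y\mid X)$. With probability $1-\delta/4$ we also have $P_n\mathrm{Var}(Y\mid X)\le2\bar\sigma^2+CL/n$. The contribution to (8) is then at most $C\sqrt{\bar\sigma^2dL/n}+C\sqrt d\,L/n$.

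**Step 4: the population error.** Apply Fact 8 to the functions $|\mathrm{clip}(f_\theta)-f_0|$, using $Pg^2\le Pg$. With probability $1-\delta/4$,
$$
\|\hat f-f_0\|_1\le2P_n|\hat f-f_0|+C\,\frac{d\log(en)+L}{n}.
$$
Clipping gives $P_n|\hat f-f_0|\le\frac1n\sum_i|D_i|$. The triangle inequality and $\epsilon_{1,*}\le\psi(\epsilon_{1,*})$ finish the proof. ∎

## Appendix D. Proofs of the lower bounds for linear classes

### D.1 Proof of Proposition 6

Let $\pi_t$ be the product law on $\{\pm1\}^m$ with coordinate means $t$, and write $\mathbb E_0$ for expectation under $\pi_0$. Let $\mathcal T=\{\pm i/(k+1):1\le i\le k+1\}$, and let $\bar\pi$ be the average of $\pi_t$ over $t\in\mathcal T$. Put $\zeta=\sqrt m\,\bar z$.

**Step 1: the law of $z$.** By the central limit theorem, the matrix
$$
\big(\mathbb E_0[\zeta^{2i+2j}\mathbf 1\{|\zeta|\le1\}]\big)_{0\le i,j\le k}
$$
converges to a positive definite matrix as $m\to\infty$. So for $m\ge m_k$ there is a function $\omega=\mathbf 1\{|\zeta|\le1\}\sum_{i\le k}a_i\zeta^{2i}$ with
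$$
\mathbb E_0[\omega\zeta^{2j}]=p\big(\mathbb E_{\bar\pi}\zeta^{2j}-\mathbb E_0\zeta^{2j}\big),\qquad 0\le j\le k.
$$
The right sides are at most $pm^k$ in absolute value, so $\|\omega\|_\infty\le C_kpm^k$. For small $c_k$, the function $\varphi=1-p-\omega$ lies in $[\frac12,\frac32]$.

Give $z$ the probability law $\varphi\,\pi_0+p\,\bar\pi$. Call the first component the *bulk* and the second the *spike*.

This law is invariant under permutations and under $z\mapsto-z$. Its moments of $\zeta$ agree with those under $\pi_0$ up to order $2k+1$. Since $\sum_{|S|=l}\chi_S$ is a polynomial of degree $l$ in $\zeta$, it follows that $A_S=0$ for $|S|\le2k+1$.

**Step 2: the label.** In the bulk, let $y$ have mean $\lambda\bar z$. In the spike component $\pi_t$, let $y$ be independent of $z$ with mean $\psi(t)$, where $\psi$ is odd. We choose $\lambda$ and $\psi$ below. Then
$$
B_S=\lambda\,\mathbb E_0[\varphi\bar z\chi_S]+\frac{p}{|\mathcal T|}\sum_{t\in\mathcal T}\psi(t)t^{|S|}. \tag{9}
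$$
Both terms vanish for even $|S|$.

For odd $l=|S|\le2k+1$, the first term depends only on $l$. By Parseval's identity, its square is at most
$$
\frac{\lambda^2\,\mathbb E_0[\varphi^2\bar z^2]}{\binom ml}\le\frac{9\lambda^2}{4m^2}.
$$
The square matrix $(t^l)$, indexed by positive $t\in\mathcal T$ and odd $l\le2k+1$, is a rescaled Vandermonde matrix and hence invertible. We can therefore make all these $B_S$ vanish with $\max_t|\psi(t)|\le C_k\lambda/(pm)$.

Take $\lambda=c_k'pm$, with $c_k'$ small enough that $|\psi|\le1$ and $\lambda\le1/2$. The resulting $Q$ has complexity at least $2k+2$. Its density is at least $\varphi(1+\lambda y\bar z)\ge1/4$.

**Step 3: proof of (4).** The predictor $f_0(x)=\frac12+\frac\lambda2\langle u,x\rangle$ lies in $\mathcal F$. Given $z$, the indices and the component, the mean of $Y$ equals $f_0(X)$ whenever the component is the bulk. The spike has probability $p$, so conditional Jensen's inequality gives $\epsilon_1(f_0)\le p$.

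By Khintchine's inequality,
$$
\|f_0-\tfrac12\|_1\ge\frac\lambda4\,\mathbb E_0|\bar z|\ge\frac{c_k'\,p\sqrt m}{4\sqrt2}.
$$
Subtracting $p$ proves (4), after enlarging $m_k$ and reducing $c_k$.

**Step 4: proof of (5).** For nonempty $S$, we have $|A_S|\le|\mathbb E_0[\omega\chi_S]|+p$. Together with (9), this gives
$$
A_S^2+B_S^2\le2\,\mathbb E_0[\omega\chi_S]^2+2\lambda^2\,\mathbb E_0[\varphi\bar z\chi_S]^2+4p^2 .
$$
Only sets with $|S|\ge2k+2$ contribute to (5). By Parseval's identity, the first two terms contribute at most $C_kp^2m^{2k}\rho^{2k+2}$. The last contributes at most
$$
4p^2\sum_{l\ge2k+2}\frac{(m\rho)^l}{l!}\le4p^2(m\rho)^{2k+2}e^{m\rho}.\qquad ∎
$$

### D.2 From learning to testing

**Lemma 10.** *Take $Q$ and $\Delta$ from Proposition 6. Suppose that, under every $P_u$, a learner with $n$ samples has $\epsilon_1(\hat f)\le\Delta/4$ with probability at least $2/3$. Then $\lceil\log d\rceil$ runs of the learner solve the planted problem from $N=O((n+\Delta^{-2})\log d)$ observations.*

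*Proof.* Run the learner on independent samples. For each output, average $y\,\mathrm{sign}(\hat f(X)-\frac12)$ over $\lceil32\Delta^{-2}\log d\rceil$ further observations, shared between the runs. Declare "planted" if some average is at least $\Delta/2$.

Under the null model, each average has mean zero. Under $P_u$, we use the pointwise inequality
$$
(\eta-\tfrac12)\,\mathrm{sign}(\hat f-\tfrac12)\ge|\eta-\tfrac12|-2|\hat f-\eta|.
$$
It shows that a successful run has mean at least $2(\Delta-\Delta/2)=\Delta$. Some run succeeds with probability $1-o(1)$, and Hoeffding's inequality completes the proof. ∎

In both theorems, it therefore suffices to make each of the two terms in (2) at most $\Delta/8$.

### D.3 Proof of Theorem 4

**Part (a).** For small $\varepsilon$, apply Proposition 6 with $p=\varepsilon$ and $m=\lfloor(c_k/\varepsilon)^{1/k}\rfloor$. Then $Q$ does not depend on $d$, and $\Delta$ is of order $\varepsilon^{1-1/(2k)}$.

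Suppose $\Psi(\varepsilon)\le\Delta/8$. Take $n$ to be a large constant multiple of $d^\beta$. Lemma 10 then solves the problem from $O(d^\beta\log d)$ observations. Since $\beta<k+1$, this contradicts Assumption A with $r=2k+2$.

**Part (b).** Suppose $\Psi(\varepsilon)\le K\varepsilon$. Choose the following constants in order:

1. $r$ from Assumption B, for the exponent $\beta+2$;
2. $k$ with $2k+2\ge r^2$;
3. $m\ge m_k$ with $c_k\sqrt m\ge8K$;
4. $p$ so small that $2^m\sum_S(|A_S|+|B_S|)\le1$, which is possible by (5) at $\rho=1$.

Then $\Psi(p)\le\Delta/8$. As in part (a), we can solve the planted problem for $Q$ from $O(d^\beta\log d)$ observations. We now simulate those observations from an XOR instance on $d+1$ variables.

Multiplying the label of an XOR observation by its signs gives indices $j$ and a bit $w$ with $\mathbb E[w\mid j]=\frac12\prod_lu_{j_l}$. Observations that avoid index $d+1$ are equations of arity $r$ on $[d]$. Observations containing $d+1$ only in the last position occur with probability $\Omega(1/d)$. After guessing $u_{d+1}$, they give equations of arity $r-1$.

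Every integer $l\in[r^2,m]$ is a nonnegative integer combination of $r$ and $r-1$. Concatenating fresh equations and multiplying their bits therefore gives an equation of arity $l$ with uniform indices. Independent flips reduce its bias to exactly $2^{-m}$.

Given $S$ with $|S|=l$, place these indices in the positions $S$ and draw the other indices uniformly. Draw $(b,y)$ uniformly subject to $\prod_{i\in S}b_i=\pm w$, or subject to $y\prod_{i\in S}b_i=\pm w$. This produces a planted observation with density $1\pm2^{-m}\chi_S$ or $1\pm2^{-m}y\chi_S$, respectively. By the choice of $p$, the density (3) is a mixture of these densities and the uniform one.

The simulation sends null instances to null instances. With the correct guess of $u_{d+1}$, it sends planted instances to planted instances. With probability $1-o(1)$, it uses at most $d^{\beta+2}$ XOR observations. Trying both guesses and declaring "planted" if either run does so contradicts Assumption B. ∎

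### D.4 Proof of Theorem 5

**The advantage bound.** Let $L_u$ be the likelihood ratio of one observation, and put $\rho=\langle u,u'\rangle/d$. Averaging first over $(b,y)$ and then over the indices gives
$$
\mathbb E_{\rm null}[L_uL_{u'}]-1=G(\rho):=\sum_S(A_S^2+B_S^2)\rho^{|S|}.
$$
Expanding the $N$-fold product of $1+(L_u-1)$ into its orthogonal Hoeffding components yields
$$
\mathrm{Adv}_D^2=\sum_{1\le i\le D}\binom Ni\,\mathbb E_{u,u'}\,G(\rho)^i,
$$
where $u,u'$ are independent uniform secrets.

The variable $\rho$ is an average of $d$ random signs. Hence $\mathbb E\rho^{2l}\le(2l/d)^l$ and $\mathbb Ee^{t|\rho|}\le2e^{t^2/(2d)}$. Suppose $Dm^2\le d$. For $i\le D$, inequality (5) and Cauchy–Schwarz give
$$
\mathbb E|G(\rho)|^i\le(C_kp^2)^i\Big(\frac{4(k+1)i\,m^2}{d}\Big)^{(k+1)i}\sqrt2\,e^{i}.
$$
Therefore
$$
\mathrm{Adv}_D^2\le\sum_{i\ge1}(C_kR)^i,\qquad R:=Np^2\Big(\frac{Dm^2}{d}\Big)^{k+1}. \tag{10}
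$$
It remains to choose parameters for which Lemma 10 applies and $R\to0$ with $D=d^\gamma$.

**Case (a).** Choose $\mu\in(2\kappa,\alpha)$ and put $\gamma=(1-\mu/\alpha)/2$. Set
$$
m=\lceil d^\mu\rceil,\qquad p=c_km^{-k},\qquad n=\lceil d^\beta p^{-1/\alpha}\rceil .
$$
Both terms of (2) are $o(\Delta)$. For large $d$ we have $\Delta^{-2}\le p^{-2}\le n$, so $N=O(n\log d)$. Since $\gamma<1-2\mu$, we also have $Dm^2\le d$. Finally,
$$
R=O\big(d^{\,\beta+2\mu+\gamma-1-k\gamma}\log d\big),
$$
which tends to zero for a large constant $k$.

**Case (b).** Set $k=1$, $p=d^{-\mu}$ and $m=\lfloor c_1/p\rfloor$. Then $\Delta$ is of order $\sqrt p$, so $\Psi_d(p)\le\Delta/8$ when $c$ is small. Take $n$ to be a large constant multiple of $d^\beta/p$. Then
$$
R=O\big(d^{\,\beta+3\mu-2+2\gamma}\log d\big).
$$
For small $\gamma$ this tends to zero, and $Dm^2\le d$ because $\mu<1/3$. ∎

## Appendix E. Proof of Theorem 7

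If $q>n$, the claimed bound exceeds one for a suitable $C$. So assume $q\le n$. Fix $f_0\in\mathcal F$ and write $\epsilon_0=\epsilon_1(f_0)$. Put
$$
b=Cq\,\alpha_\delta,\qquad\zeta=\sqrt{\bar\sigma^2b}+b/a\ \ge\ 1/n .
$$

**Step 1: betting at a single input.** Fix an epoch with starting predictor $g$. We claim that, pointwise,
$$
\frac1T\sum_{t=1}^Ts_t(\eta-g_t)\le2a|\eta-g|+\frac1n. \tag{11}
$$
If $g+w_t>1$, then $g_t=1$ and $s_t\le0$. If $g+w_t<0$, then $g_t=0$ and $s_t\ge0$. In every case $s_t(\eta-g_t)\le s_t(\eta-g-w_t)$.

Define the wealth
$$
W_t=\frac T{2n}\Big[\prod_{i\le t}(1+as_i)+\prod_{i\le t}(1-as_i)\Big]>0 .
$$
Then $W_0=T/n$ and $W_t-W_{t-1}=s_tw_t$. With $S=\sum_ts_t$, we get
$$
\sum_ts_t(\eta-g_t)\le(\eta-g)S-W_T+T/n .
$$
If $|S|\le2aT$, this gives (11). Otherwise, use $1+x\ge e^{x-x^2}$ for $|x|\le1/2$ to obtain
$$
W_T\ge\frac T{2n}e^{a|S|-a^2T}\ge\frac T{2n}e^{a^2T}\ge T\ge(\eta-g)S .
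$$
So (11) holds in this case too.

**Step 2: the challenger is nearly optimal.** Condition on the earlier blocks, so that $g_t$ is fixed. Let $Z_h=(Y-g_t)\,\mathrm{sign}(h-g_t)$. The set classes $\{h>g_t\}$ and $\{h<g_t\}$, $h\in\mathcal F$, have VC dimension at most $d$. Hence $\{Z_h\}$ satisfies the covering condition of Fact 8 with $v=O(d)$.

Also $PZ_h^2\le\bar\sigma^2+\epsilon_1(g_t)$. With probability at least $1-\delta/q$, all block averages of the $Z_h$ are therefore within
$$
\sqrt{(\bar\sigma^2+\epsilon_1(g_t))\,b}+b\ \le\ a\,\epsilon_1(g_t)+\zeta
$$
of their means. On this event, the optimality of $h_t$ gives
$$
\|g_t-f_0\|_1\le\epsilon_0+PZ_{f_0}\le\epsilon_0+\mathbb E[s_t(\eta-g_t)]+2a\,\epsilon_1(g_t)+2\zeta. \tag{12}
$$

**Step 3: contraction over epochs.** Let $D=\|g-f_0\|_1$ and $\bar D=\frac1T\sum_t\|g_t-f_0\|_1$. Average (12) over $t$, and apply (11) and the triangle inequality. This yields
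$$
(1-2a)\bar D\le(1+4a)\epsilon_0+2aD+3\zeta .
$$
By convexity, the next epoch starts within distance $\bar D$ of $f_0$.

Since $a\le1/8$, this recursion has contraction factor at most $1/3$. Its fixed point is at most $(1+16a)\epsilon_0+6\zeta$. After $\lceil\log_2n\rceil$ epochs, the final $g$ satisfies
$$
D:=\|g-f_0\|_1\le(1+16a)\epsilon_0+7\zeta .
$$

**Step 4: returning to the class.** Apply Fact 8 on the last block to the functions $|f-g|$, $f\in\mathcal F$. With probability at least $1-\delta/q$, each block average is within $a\|f-g\|_1+\zeta$ of its mean. Hence
$$
(1-a)\|\hat f-g\|_1\le(1+a)D+2\zeta .
$$
It follows that
$$
\epsilon_1(\hat f)\le\epsilon_0+D+\|\hat f-g\|_1\le\epsilon_0+(2+3a)D+3\zeta\le(3+41a)\epsilon_0+C\zeta .
$$
The $q$ events used above hold together with probability at least $1-\delta$, and they do not depend on $f_0$. Taking the infimum over $f_0$ and substituting $a=\gamma/41$ and $q=O(\gamma^{-2}\log^2n)$ proves the theorem. ∎
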